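\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\Om{\Omega}
\def\la{\lambda}
\def\e{\varepsilon}
\def\R{\mathbb R}

\title[On local minimizers and critical shapes]{On local minimizers and critical shapes for the torsional rigidity and the first Dirichlet eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By the Kohler-Jobin inequality, balls minimize the first Dirichlet eigenvalue $\la_1$ at given torsional rigidity $T$. We prove that, up to sets of zero capacity, they are also the only \emph{local} minimizers among all open sets of finite measure in $\R^N$, $N\ge2$. Here two sets are close when their characteristic functions and their torsion functions are close in $L^1$. The same holds for $\la_1T^q$ at given volume if $0<q\le 2/(N+2)$, while for larger $q$ no local minimizer exists. The main tool is a new inequality which compares the effects of a polarization on $\la_1$ and on $T$. We then consider an overdetermined problem posed by Lucardesi and Zucco. For $0<q\le2/(N+2)$ every smooth convex critical shape of $\la_1T^q$ at given volume is a ball, and in every dimension this fails for some exponents arbitrarily close to $2/(N+2)$.
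\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge2$ and let $\mathcal O$ be the class of nonempty open subsets of $\R^N$ of finite measure. The \emph{first Dirichlet eigenvalue} and the \emph{torsional rigidity} of $\Om\in\mathcal O$ are
\begin{equation}\label{def}
\la_1(\Om):=\min_{z\in H^1_0(\Om)\setminus\{0\}}\frac{\int|\nabla z|^2}{\int z^2},\qquad
T(\Om):=\max_{z\in H^1_0(\Om)}\Big(2\int z-\int|\nabla z|^2\Big).
\end{equation}
The maximum is attained by the \emph{torsion function} $w_\Om$, which solves $-\Delta w_\Om=1$ in $\Om$ and has integral $T(\Om)$. We write $\varphi_\Om$ for a nonnegative first eigenfunction of unit $L^2$ norm.

The range of the pair $(\la_1,T^{-1})$ under a volume constraint is the Blaschke-Santal\'o diagram studied by Lucardesi and Zucco in \cite{LZ}. Its boundary is related to the scale invariant functionals
$$
J_q(\Om):=\la_1(\Om)\,T(\Om)^q\,|\Om|^{\frac{2-(N+2)q}{N}},\qquad q>0,
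$$
considered in \cite{BBP}. Set $q_*:=2/(N+2)$. For every $\Om\in\mathcal O$ and every ball $B$ one has
\begin{align}
&\la_1(\Om)T(\Om)^{q_*}\ge\la_1(B)T(B)^{q_*} &&(\textit{Kohler-Jobin})\label{KJ}\\
&T(\Om)|\Om|^{-(N+2)/N}\le T(B)|B|^{-(N+2)/N} &&(\textit{Saint-Venant}),\label{SV}
\end{align}
so that balls minimize $J_q$ whenever $q\le q_*$.

For the Saint-Venant and Faber-Krahn inequalities one knows much more than the identity of the optimal set. Other shapes can be improved gradually, by polarization or by continuous Steiner symmetrization \cite{Bro,BS}, and by Serrin's theorem \cite{Se} balls are the only smooth critical domains. These arguments do not apply directly to \eqref{KJ}. Symmetrization lowers $\la_1$ but raises $T$, so it moves the two factors in opposite directions. Kohler-Jobin overcame this difficulty with a special rearrangement \cite{KJ,Bra}, which replaces $\Om$ by a ball in a single step and gives no information on the sets close to $\Om$.

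The same competition appears in the optimality condition. By Hadamard's formulas, a smooth bounded connected set $\Om$ is critical for $J_q$ if and only if
\begin{equation}\label{over}
|\nabla w_\Om|^2-\alpha|\nabla\varphi_\Om|^2=\beta\qquad\text{on }\partial\Om,
\end{equation}
where
\begin{equation}\label{ab}
\alpha=\frac{T(\Om)}{q\la_1(\Om)},\qquad \beta=\frac{2T(\Om)}{N|\Om|}\Big(\frac1{q_*}-\frac1q\Big).
\end{equation}
Every solution of \eqref{over} with $\alpha>0$ arises in this way. Indeed the first equality in \eqref{ab} defines $q$, and the second then follows from the Rellich identities
\begin{equation}\label{rellich}
\int_{\partial\Om}|\nabla w_\Om|^2\,x\cdot n=(N+2)T(\Om),\qquad \int_{\partial\Om}|\nabla\varphi_\Om|^2\,x\cdot n=2\la_1(\Om).
\end{equation}
In particular $\beta\le0$ corresponds exactly to $0<q\le q_*$. In \cite[\S5.1]{LZ} it is asked which smooth strictly convex sets solve \eqref{over}, and for which parameters only the ball does. For $\alpha\le0$ the two terms cooperate, and the solutions are balls by a theorem of Celentano, Nitsch and Trombetti \cite{CNT}. Their monotonicity assumption fails for every $\alpha>0$.

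In this paper we classify the local minimizers of $J_q$ for all $q>0$, and the smooth convex critical shapes for $q\le q_*$. We measure closeness by
$$
d(\Om,\Om'):=|\Om\triangle\Om'|+\|w_\Om-w_{\Om'}\|_{L^1(\R^N)},
$$
whose second term is the usual distance of $\gamma$-convergence. We call $\Om$ a \emph{local minimizer} of a functional in a given class if it minimizes the functional among the sets $\Om'$ of the class with $d(\Om,\Om')<\e$, for some $\e>0$. This is a weaker requirement than local minimality for either term of $d$ alone. By scaling, the local minimizers of $J_q$ in $\mathcal O$ are those of $\la_1T^q$ at given volume, and the local minimizers of $J_{q_*}$ are those of $\la_1$ at given $T$.

For a ball $D$, we denote by $\mathcal K(D)$ the space of \emph{relaxed shapes} in $D$, namely the nonzero $L^1$ limits of torsion functions of open subsets of $D$. Both $\la_1$ and $T$ extend continuously to this space (see \S\ref{sec-relax}).

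\begin{theorem}[Local minimizers]\label{thmA}
Let $N\ge2$.
\begin{itemize}
\item[1.] \emph{(Classification).} If $0<q\le q_*$, a set $\Om\in\mathcal O$ is a local minimizer of $J_q$ in $\mathcal O$ if and only if it is a ball, up to a set of zero capacity. If $q>q_*$, then $J_q$ has no local minimizer in $\mathcal O$.
\item[2.] \emph{(Sublevel sets).} For every ball $D$ and every $c>J_{q_*}(D)$, the set $\{\la_1T^{q_*}<c\}$ is connected by arcs in $\mathcal K(D)$. In particular, for every bounded $\Om\in\mathcal O$ and every $\e>0$ there are open sets $\Om_0=\Om,\Om_1,\dots,\Om_n$, the last of which is a ball, with
$$
\|w_{\Om_i}-w_{\Om_{i-1}}\|_{L^1}<\e,\qquad J_{q_*}(\Om_i)<J_{q_*}(\Om)+\e\qquad(i=1,\dots,n).
$$
\end{itemize}
\end{theorem}

In the next statement $\tau\in(0,1)$ is fixed.

\begin{theorem}[Critical shapes]\label{thmB}
Let $N\ge2$.
\begin{itemize}
\item[1.] \emph{(Convex shapes).} A bounded convex open set of class $C^{2,\tau}$ which solves \eqref{over} with $\beta\le0$ is a ball. Equivalently, for $0<q\le q_*$ balls are the only critical shapes of $J_q$ among such sets.
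\item[2.] \emph{(General shapes).} A bounded connected open set $\Om$ of class $C^{2,\tau}$ which solves \eqref{over}, and satisfies $w_\Om^2\le\alpha\varphi_\Om^2$ in $\Om$, is a ball.
\item[3.] \emph{(Sharpness).} There is an explicit sequence $q_2>q_3>\dots$, converging to $q_*$ and given by \eqref{qm}, with the following property. For every even $m\ge2$ and every $k\ge2$ there are uniformly convex sets of class $C^{k,\tau}$, different from balls, which are critical for $J_q$ with $q$ arbitrarily close to $q_m$.
\end{itemize}
\end{theorem}

The inequality in statement 2 is the first order optimality condition with respect to small holes (Lemma \ref{holes}). We do not know whether it can be dropped for nonconvex sets with $\beta\le0$.

Both theorems come from a single observation. Let $\alpha$ be as in \eqref{ab}. If $w_\Om>\sqrt\alpha\,\varphi_\Om$ at some point, a small hole there lowers $J_q$. Otherwise the difference $v=\sqrt\alpha\,\varphi_\Om-w_\Om$ is nonnegative. The pair $(v,w_\Om)$ solves a cooperative system, and reflections can be applied to it. In this second case we prove that every polarization $\Om^H$ of $\Om$ satisfies
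\begin{equation}\label{key}
\frac{\la_1(\Om)}{\la_1(\Om^H)}-1\ \ge\ q\,\Big(\frac{T(\Om^H)}{T(\Om)}-1\Big).
\end{equation}
Thus the decrease of $\la_1$ always outweighs the increase of $T^q$.

Previous work on $J_q$ with $q>0$ concerns mainly global bounds. Another proof of \eqref{KJ} and a quantitative version of it are given in \cite{New} and \cite{Quant}, both by rearrangement onto a ball. The maximization for large $q$ is treated in \cite{BBG,BLNP}, and the sharp bounds for $J_1$ on convex sets in \cite{De,Po}. To our knowledge, neither the local minimizers nor the convex critical shapes had been classified for any $q>0$. In the plane, the numbers $q_m$ correspond to the thresholds in the second variation computed in \cite{LZ}.

Section \ref{sec-prel} collects the tools that we need. Inequality \eqref{key} is proved in Section \ref{sec-comp}. Theorem \ref{thmA} is proved in Section \ref{sec-loc} and Theorem \ref{thmB} in Section \ref{sec-crit}. Section \ref{sec-open} contains some open problems, and the Appendix contains the linearization of \eqref{over} at the ball.

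\section{Preliminaries}\label{sec-prel}

Functions in $H^1_0(\Om)$ are extended by zero, and integrals without a domain are taken over $\R^N$.

\subsection{Quasi-open sets}
Statement 2 of Theorem \ref{thmA} requires quasi-open sets, for which we refer to \cite{BB,HP,Ve}. For such a set, $H^1_0(\Om)$ consists of the functions of $H^1(\R^N)$ which vanish quasi-everywhere (q.e.) outside $\Om$. If $0<|\Om|<\infty$, the definitions \eqref{def} are unchanged and the first eigenfunctions are bounded. The function $w_\Om$ increases with $\Om$ and satisfies $0<w_\Om\le C_N|\Om|^{2/N}$ q.e.\ in $\Om$. Moreover
\begin{equation}\label{gap}
2\int z-\int|\nabla z|^2=T(\Om)-\int|\nabla(w_\Om-z)|^2\qquad\text{for all }z\in H^1_0(\Om).
\end{equation}
The next two lemmas are standard.

\begin{lemma}\label{sub}
Let $z\in H_0^1(\Om)$ be a nonnegative weak solution of $-\Delta z=g$ in $\Om$, with $g\in L^2(\Om)$. Then $\int\nabla z\cdot\nabla\psi\le\int_{\{z>0\}}g\psi$ for every bounded nonnegative $\psi\in H^1(\R^N)$.
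\end{lemma}
\begin{proof}
Test the equation with $\theta_\e\psi$, where $\theta_\e=\min\{z/\e,1\}$. Discard the nonnegative term $\int\psi\nabla z\cdot\nabla\theta_\e$ and let $\e\to0$.
\end{proof}

\begin{lemma}\label{small}
Given $\delta,V>0$, there is $r>0$ such that $T(U\setminus K)\ge T(U)-\delta$ for every quasi-open set $U$ with $|U|\le V$ and every closed ball $K$ of radius at most $r$.
\end{lemma}
\begin{proof}
Let $\zeta\in C_c^\infty(\R^N)$ be equal to $1$ near $K$. By \eqref{gap} with $z=(1-\zeta)w_U$,
$$
T(U)-T(U\setminus K)\le\int|\nabla(\zeta w_U)|^2=\int\big(w_U^2|\nabla\zeta|^2+w_U\zeta^2\big).
$$
Here $w_U\le C_NV^{2/N}$. Since $N\ge2$, the $H^1$ norm of $\zeta$ can be taken arbitrarily small when $r$ is small.
\end{proof}

\subsection{Polarization}
Let $H$ be an open half-space, let $\sigma$ be the reflection in $\partial H$, and write $z^\sigma=z\circ\sigma$. The polarizations of a function $z\ge0$ and of a set $\Om$ are
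$$
z^H:=\begin{cases}\max\{z,z^\sigma\}&\text{in }H,\\ \min\{z,z^\sigma\}&\text{in }\R^N\setminus H,\end{cases}
\qquad \Om^H:=(\Om\cap\sigma\Om)\cup\big((\Om\cup\sigma\Om)\cap H\big).
$$
We use the following facts, see \cite{BS}. The set $\Om^H$ is open or quasi-open together with $\Om$, and has the same measure. If $0\le z\in H^1_0(\Om)$, then $z^H\in H^1_0(\Om^H)$ has the same distribution function and the same Dirichlet integral as $z$. For nonnegative $f$ and $z$ one has $\int f^Hz^H\ge\int fz$. If $z\in L^1$, then $z^H$ depends continuously on $H$ in $L^1$.

Taking $z=w_\Om^H$ in \eqref{gap} for the set $\Om^H$, we find
\begin{equation}\label{Tpol}
T(\Om^H)\ge T(\Om),\quad\text{with equality if and only if } w_{\Om^H}=w_\Om^H.
\end{equation}
In particular, since $(\Om^H)^H=\Om^H$, the function $w_{\Om^H}$ coincides with its own polarization.

\subsection{Relaxed shapes}\label{sec-relax}
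Let $D$ be a ball. A \emph{capacitary measure} is a nonnegative Borel measure $\mu$ on $D$, possibly infinite, which vanishes on sets of zero capacity. One defines $\la_1(\mu)$, $T(\mu)$ and $w_\mu$ by replacing, in \eqref{def}, the space $H^1_0(\Om)$ with $H_\mu:=H^1_0(D)\cap L^2(\mu)$ and the Dirichlet integral with $\int|\nabla z|^2+\int z^2d\mu$. A quasi-open set $\Om\subset D$ corresponds to the measure which is zero on $\Om$ and infinite outside. We need three known facts, see \cite{DM,DG} and \cite[Chapters 4 and 6]{BB}.
\begin{itemize}
\item[(R1)] The set of all functions $w_\mu$ is $\{z\in H^1_0(D): z\ge0,\ -\Delta z\le1\}$. It is convex and compact in $L^1$, and the torsion functions of open subsets of $D$ are dense in it. Thus it equals $\mathcal K(D)\cup\{0\}$.
\item[(R2)] The eigenvalue $\la_1(\mu)$ depends only on $w_\mu$, and is $L^1$ continuous on $\mathcal K(D)$.
\item[(R3)] Every function of $H_\mu$ vanishes q.e.\ on $\{w_\mu=0\}$.
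\end{itemize}

\section{Two comparison inequalities}\label{sec-comp}

In this section $\Om$ is quasi-open with $0<|\Om|<\infty$, and we write $\la$, $T$, $w$ for $\la_1(\Om)$, $T(\Om)$, $w_\Om$.

\begin{definition}
Let $q>0$. We say that $\Om$ is \emph{$q$-stable} if every nonnegative first eigenfunction $\varphi$ of unit $L^2$ norm satisfies
\begin{equation}\label{stable}
\frac{\varphi^2}{\la}\ge q\,\frac{w^2}{T}\qquad\text{a.e. in }\Om.
\end{equation}
\end{definition}

For a $q$-stable set we fix such a function $\varphi$ and put
\begin{equation}\label{uv}
u:=\Big(\frac T{q\la}\Big)^{1/2}\varphi,\qquad v:=u-w\ge0,\qquad f:=\la u,\qquad S:=\frac Tq.
\end{equation}
Then $-\Delta v=f-1$ in $\Om$. Testing the equations of $u$ and $w$, we obtain
\begin{equation}\label{ident}
S=\int fu=T+2\int v+\int|\nabla v|^2,\qquad\int f^2=\la S,\qquad\int fw=T+\int v.
\end{equation}

\begin{lemma}\label{less}
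If $\Om$ is $q$-stable, then $q<1$.
\end{lemma}
\begin{proof}
By \eqref{ident} we have $S>T$, unless $v=0$. If $v=0$, testing the equation of $v$ with $w(\la w-1)$ gives $\int w(\la w-1)^2=0$. Then $w$ takes only the values $0$ and $1/\la$, which is impossible for a nonzero function of $H^1(\R^N)$.
\end{proof}

\begin{proposition}\label{comp}
Let $\Om$ be $q$-stable.
\begin{itemize}
\item[(i)] Inequality \eqref{key} holds for every half-space $H$.
\item[(ii)] Let $\Om'\supset\Om$ be quasi-open of finite measure, and set $a=T(\Om')-T$ and $a_0=\int_{\Om'\setminus\Om}w_{\Om'}\in[0,a]$. Then
$$
\frac{\la_1(\Om')}{\la}\le\frac{1+qa/T}{\big(1+q(a-a_0)/T\big)^2}.
$$
\end{itemize}
\end{proposition}

\begin{proof}
Both inequalities are continuous in $q$. Replacing $q$ by a smaller number, we may therefore assume that $v>0$ a.e.\ in $\Om$. By Lemma \ref{sub},
\begin{equation}\label{vsub}
\int\nabla v\cdot\nabla\psi\le\int g\psi,\qquad g:=(f-1)\mathbf 1_\Om,
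\end{equation}
for every bounded nonnegative $\psi\in H^1(\R^N)$.

(i) Put $w'=w_{\Om^H}$ and $a=T(\Om^H)-T\ge0$.

\emph{Step 1:} we claim that
\begin{equation}\label{claim}
\int\nabla v^H\cdot\nabla w'\le\int(f^H-1)\,w'.
\end{equation}
This is a two-point comparison in the spirit of \cite{BS}, for a source which changes sign. Write $w'=\psi_0+\psi_1$, with $\psi_0=\min\{w',w'\circ\sigma\}$. The function $\psi_0$ is invariant under $\sigma$ and belongs to $H^1_0(\Om\cap\sigma\Om)$. Polarization does not change the even part of a function, so
\begin{equation}\label{even}
\int\nabla v^H\cdot\nabla\psi_0=\int\nabla v\cdot\nabla\psi_0=\int(f-1)\psi_0=\int(f^H-1)\psi_0.
\end{equation}
Since $w'$ equals its polarization, the function $\psi_1\ge0$ vanishes outside $(\Om\cup\sigma\Om)\cap H$. Let $\theta_\e=\min\{(v-v^\sigma)^+/\e,1\}$. We use \eqref{vsub} with $\theta_\e\psi_1$, and its reflected version with $(1-\theta_\e)\psi_1$. We add the two inequalities, discard the nonnegative term $\int\psi_1\nabla\theta_\e\cdot\nabla(v-v^\sigma)$, and let $\e\to0$. This gives
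$$
\int\nabla v^H\cdot\nabla\psi_1\le\int_{\{v>v^\sigma\}}g\,\psi_1+\int_{\{v\le v^\sigma\}}g^\sigma\psi_1.
$$
Almost everywhere in $\Om\cup\sigma\Om$ the larger of $v$ and $v^\sigma$ is positive. Hence $g=f-1$ in the first integral and $g^\sigma=f^\sigma-1$ in the second. In $H$ both are at most $f^H-1$. Together with \eqref{even}, this proves \eqref{claim}.

\emph{Step 2:} we use the trial function $\psi:=w'+v^H\in H^1_0(\Om^H)$. The equation of $w'$ gives $\int\nabla v^H\cdot\nabla w'=\int v^H=\int v$. Hence, by \eqref{ident},
$$
\int|\nabla\psi|^2=T+a+2\int v+\int|\nabla v|^2=S+a.
$$
By \eqref{claim} and \eqref{ident} we also have $\int f^Hw'\ge T+a+\int v=\int fw+a$. Adding $\int f^Hv^H\ge\int fv$, we get $\int f^H\psi\ge S+a$. The Cauchy-Schwarz inequality now yields
\begin{equation}\label{CS}
\la_1(\Om^H)\le\frac{\int|\nabla\psi|^2\,\int(f^H)^2}{\big(\int f^H\psi\big)^2}\le\frac{\la S}{S+a}.
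\end{equation}
Since $S=T/q$, this is \eqref{key}.

(ii) The function $\eta=w_{\Om'}-w$ is nonnegative, and $\int\nabla\eta\cdot\nabla v=0$. By \eqref{vsub} we obtain $\int f\eta\ge\int_\Om\eta=a-a_0$. The trial function $\psi=w_{\Om'}+v=u+\eta$ therefore satisfies
$$
\int|\nabla\psi|^2=S+a,\qquad\int f\psi\ge S+a-a_0,
$$
and we conclude as in \eqref{CS}.
\end{proof}

We also need the equality case in \eqref{Tpol}, with no regularity assumption on $\Om$.

\begin{lemma}\label{equality}
Let $\Om$ be $q$-stable. If $T(\Om^H)=T$, then either $w\ge w^\sigma$ a.e.\ in $H$, or $w\le w^\sigma$ a.e.\ in $H$.
\end{lemma}

\begin{proof}
Let $z=(w-w^\sigma)^+$ in $H$. By \eqref{Tpol} we have $z=w_{\Om^H}-w^\sigma$ in $H$. Lemma \ref{sub}, applied to $w^\sigma$, shows that $\int\nabla z\cdot\nabla\zeta\ge0$ for every bounded nonnegative $\zeta\in H^1_0(\Om^H\cap H)$. Replacing $\zeta$ by $\zeta^2/(z+\e)$, we find
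$$
\int_H\zeta^2\frac{|\nabla z|^2}{(z+\e)^2}\le4\int|\nabla\zeta|^2.
$$
Thus $\zeta|\nabla z|/z\in L^2(\{z>0\})$, and by dominated convergence $\zeta\nabla\big(z/(z+\e)\big)\to0$ in $L^2$. If $\chi$ is the characteristic function of $\{z>0\}$, it follows that $\chi\zeta\in H^1$, with gradient $\chi\nabla\zeta$.

We apply this to $\zeta=\xi\varphi$ and $\zeta=\xi\varphi^\sigma$, with $0\le\xi\in C_c^\infty(H)$. Then $\chi\varphi$ and $\chi\varphi^\sigma$ belong to $H^1(H)$, with gradients $\chi\nabla\varphi$ and $\chi\nabla\varphi^\sigma$. They have the same trace on $\partial H$, because their difference is bounded in modulus by $|\varphi-\varphi^\sigma|$. Extending $\chi$ by even reflection, we obtain $\chi\varphi\in H^1_0(\Om)$ and
$$
\int|\nabla(\chi\varphi)|^2=\int\nabla\varphi\cdot\nabla(\chi\varphi)=\la\int(\chi\varphi)^2.
$$
So $\chi\varphi$ is either zero or a nonnegative first eigenfunction. By \eqref{stable}, every such eigenfunction is positive a.e.\ in $\Om$. Hence $\chi$ is a.e.\ constant in $\Om$, and by symmetry in $\Om\cup\sigma\Om$. Outside this set $w=w^\sigma=0$, and the lemma follows.
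\end{proof}

\section{Local minimizers}\label{sec-loc}

Here we prove Theorem \ref{thmA}. We shall repeatedly use the fact that
\begin{equation}\label{bern}
(1+s)^q<1+qs\qquad\text{for }s>0\text{ and }0<q<1.
\end{equation}

\subsection{Stable local minimizers}
Let $\mathcal C$ be either $\mathcal O$, or the class of quasi-open sets of positive measure contained in a ball $D$ centred at the origin. In both cases $\mathcal C$ is closed under polarization with respect to half-spaces containing the origin.

\begin{proposition}\label{core}
Let $q>0$ and $p\in\R$. If $\Om\in\mathcal C$ is $q$-stable and is a local minimizer of $\la_1(\Om)T(\Om)^q|\Om|^p$ in $\mathcal C$, then $\Om$ is a ball, up to a set of zero capacity.
\end{proposition}

\begin{proof}
We keep the notation of Section \ref{sec-comp}. By Lemma \ref{less}, $q<1$. A polarization which moves little volume might still remove a slit and change $T$ by a finite amount. The first step rules this out.

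\emph{Step 1:} if $\Om_n\in\mathcal C$, $\Om_n\supset\Om$ and $|\Om_n\setminus\Om|\to0$, then $T(\Om_n)\to T$.

Otherwise, along a subsequence, $T(\Om_n)>T+\delta$ for some $\delta>0$. We may take $\delta$ so small that $\Om$ is a minimizer within distance $3\delta$. Let $r$ be given by Lemma \ref{small} with $V=\sup_n|\Om_n|$, and cover $\R^N$ by open balls $B_1,B_2,\dots$ of radius $r$. For fixed $n$ consider the sets
$$
U_k:=\Om\cup\big(\Om_n\cap(B_1\cup\dots\cup B_k)\big)\in\mathcal C,\qquad U_0=\Om.
$$
Since $U_k\setminus\overline B_k\subset U_{k-1}$, we have $T(U_k)\le T(U_{k-1})+\delta$. Cutting off $w_{\Om_n}$ at infinity shows that $T(U_k)\to T(\Om_n)$ as $k\to\infty$. Hence one of these sets, which we call $\Om_n'$, satisfies
$$
a_n:=T(\Om'_n)-T\in[\delta,2\delta].
$$
We may assume that $a_n\to a$. For large $n$ we have $d(\Om,\Om'_n)=a_n+|\Om'_n\setminus\Om|<3\delta$. Moreover $\int_{\Om'_n\setminus\Om}w_{\Om'_n}\to0$, since the torsion functions are uniformly bounded. Local minimality and Proposition \ref{comp}(ii) give in the limit $1+qa/T\le(1+a/T)^q$. This contradicts \eqref{bern}.

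\emph{Step 2:} if the half-spaces $H_n$ contain the origin and $|\Om^{H_n}\triangle\Om|\to0$, then $T(\Om^{H_n})=T$ for large $n$.

Let $\Om_n=\Om\cup\Om^{H_n}$. The function $w_{\Om_n}$ lies above both $w$ and $w_{\Om^{H_n}}$, and $T(\Om^{H_n})\ge T$. By Step 1,
$$
\|w_{\Om^{H_n}}-w\|_{L^1}\le2\big(T(\Om_n)-T\big)\to0.
$$
So $\Om^{H_n}$ is an admissible competitor for large $n$, and it has the same volume as $\Om$. With $s=T(\Om^{H_n})/T-1\ge0$, local minimality and \eqref{key} give $1+qs\le(1+s)^q$. Hence $s=0$.

\emph{Step 3:} the function $w$ has a hyperplane of symmetry in every direction.

For a unit vector $e$ let $H_t=\{x\cdot e>t\}$, and let $m(e)$ be the smallest $t$ such that $\int_{H_t}w=T/2$. Two disjoint half-spaces cannot both carry more than half of $\int w$, so $m(e)+m(-e)\le0$. Changing the sign of $e$ if necessary, we assume $m:=m(e)\le0$. Then $0\in H_t$ for all $t<m$.

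Let $I$ be the set of $t<m$ such that $w^{H_t}=w$. It is closed in $(-\infty,m)$. For $t<m$ the second alternative of Lemma \ref{equality} is impossible, because $\int_{H_t}w>T/2$. Thus $t\in I$ as soon as $t<m$ and $T(\Om^{H_t})=T$.

As $t\to-\infty$ we have $|\Om^{H_t}\triangle\Om|\le2|\Om\setminus H_t|\to0$, so $I$ is nonempty by Step 2. If $t_0\in I$, then $\Om^{H_{t_0}}=\Om$ up to a null set, and therefore $|\Om^{H_t}\triangle\Om|\to0$ as $t\to t_0$. By Step 2 again, $I$ is open. We conclude that
\begin{equation}\label{allt}
w^{H_t}=w\qquad\text{for all }t\le m.
\end{equation}
For $t=m$ the functions $w\ge w^\sigma$ have the same integral over $H_m$. Hence $w$ is symmetric with respect to $\partial H_m$.

\emph{Step 4:} conclusion. Let $x_0$ be the common point of $N$ mutually orthogonal hyperplanes of symmetry, so that $w$ is even about $x_0$. A nonzero integrable function cannot have two distinct parallel hyperplanes of symmetry. Hence every hyperplane of symmetry contains $x_0$, and $w$ is radial about $x_0$.

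By \eqref{allt}, $w^H=w$ for every half-space $H$ containing $x_0$, so $w$ is radially nonincreasing. Therefore $\Om$ coincides a.e.\ with a ball $B\in\mathcal C$. In particular $w\in H^1_0(B)$, so that $\Om\subset B$ up to a set of zero capacity. Step 1, applied to the constant sequence $\Om\cup B$, gives $T(B)=T$. By \eqref{gap} we get $w=w_B$, and so $B\setminus\Om$ has zero capacity.
\end{proof}

\subsection{Small holes and the classification}
The next lemma is the classical computation of the topological derivative, compare \cite[\S5.3]{LZ}. We include a proof which needs no assumption on $\partial\Om$.

\begin{lemma}\label{holes}
If $\Om$ is a local minimizer of $J_q$ in $\mathcal O$, then $\Om$ is $q$-stable.
\end{lemma}

\begin{proof}
Let $\varphi$ be a nonnegative normalized first eigenfunction. Fix $x_0\in\Om$ and put $B_r=B_r(x_0)$ and $\Om_r=\Om\setminus\overline B_r$. By Lemma \ref{small}, $d(\Om_r,\Om)\to0$ as $r\to0$. Let $p_r\in H^1_0(\Om)$ be the capacitary potential of $B_r$ in $\Om$, and $c_r=\int|\nabla p_r|^2$. Then $c_r\to0$. The Sobolev embedding of $H^1_0(\Om)$ into $L^s$, for some $s>2$, gives $c_r\ge cr^{2N/s}$. Hence $r^N=o(c_r)$.

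The function $w-w_{\Om_r}$ equals $w$ on $B_r$. By \eqref{gap} and the minimality of $p_r$,
$$
T-T(\Om_r)=\int|\nabla(w-w_{\Om_r})|^2\ge\big(w(x_0)^2+o(1)\big)c_r.
$$
Next let $\zeta_r\in C_c^\infty(B_{2r})$ be equal to $1$ on $B_r$, with $|\nabla\zeta_r|\le C/r$. Put
$$
\eta=\varphi(x_0)p_r+(\varphi-\varphi(x_0))\zeta_r.
$$
Then $\varphi-\eta\in H^1_0(\Om_r)$ and $\|\nabla\eta\|_{L^2}\le\varphi(x_0)\sqrt{c_r}+Cr^{N/2}$. The equation of $\varphi$ gives
$$
\la_1(\Om_r)-\la\le\frac{\int|\nabla\eta|^2-\la\int\eta^2}{\int(\varphi-\eta)^2}\le\big(\varphi(x_0)^2+o(1)\big)c_r.
$$
The volume changes by $o(c_r)$. Altogether, for small $r$,
$$
0\le\log\frac{J_q(\Om_r)}{J_q(\Om)}\le\Big(\frac{\varphi(x_0)^2}{\la}-q\frac{w(x_0)^2}{T}+o(1)\Big)c_r,
$$
which proves \eqref{stable}.
\end{proof}

\begin{proof}[Proof of statement 1 of Theorem \ref{thmA}]
By Lemma \ref{holes} and Proposition \ref{core}, a local minimizer of $J_q$ is a $q$-stable ball $B$, up to a set of zero capacity. By \eqref{rellich}, the ratio $T(B)\varphi_B^2/(\la_1(B)w_B^2)$ tends to $q_*$ at $\partial B$. Hence \eqref{stable} forces $q\le q_*$. Conversely, for $q\le q_*$ balls are global minimizers by \eqref{KJ} and \eqref{SV}.
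\end{proof}

\subsection{Topology of the sublevel sets}
We first extend the classification to relaxed shapes. We may assume that $D$ is centred at the origin.

\begin{proposition}\label{relaxed}
Let $q>0$. Every $L^1$ local minimizer of $\la_1T^q$ in $\mathcal K(D)$ is the torsion function of a ball.
\end{proposition}

\begin{proof}
Let $w=w_\mu$ be a local minimizer, write $\la=\la_1(\mu)$ and $T=T(\mu)$, and let $\varphi$ be any nonnegative normalized first eigenfunction of $\mu$. We use two families of measures $\mu_t$, with $t\searrow0$. For both, the space $H_{\mu_t}$ equals $H_\mu$ and the quadratic form depends continuously on $t$, so that $w_t:=w_{\mu_t}\to w$ in $H_\mu$.

First let $\mu_t=\mu+tg\,dx$, with $g$ bounded and nonnegative. Then
$$
\la_1(\mu_t)\le\la+t\int g\varphi^2,\qquad T(\mu_t)=T-t\int g\,ww_t.
$$
Local minimality gives \eqref{stable}. Define $u,v,f,S$ by \eqref{uv}, so that $v\ge0$ q.e.

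Now let $\mu_t=(1-t)\mu$. Then
$$
\la_1(\mu_t)\le\la-t\int\varphi^2d\mu,\qquad a:=T(\mu_t)-T=t\int ww_t\,d\mu.
$$
Local minimality gives $\int(u^2-w^2)\,d\mu\le0$, that is, $v=0$ $\mu$-a.e. Consequently the identities \eqref{ident} and the proof of Lemma \ref{less} remain valid, and $q<1$. The equations of $u$, $w$ and $w_t$ give
$$
\int(f-1)w_t=\int\nabla v\cdot\nabla w_t=\int v,
$$
whence $\int fw_t=\int fw+a$. The trial function $\psi=w_t+v$ thus satisfies
$$
\int|\nabla\psi|^2+\int\psi^2d\mu_t=S+a=\int f\psi.
$$
As in \eqref{CS}, we obtain $\la_1(\mu_t)\le\la/(1+qa/T)$. By local minimality and \eqref{bern}, $a=0$ for small $t$. Letting $t\to0$ we find $\int w^2d\mu=0$.

So $\mu$ vanishes on the quasi-open set $\Om=\{w>0\}$. By (R3) we have $H_\mu=H^1_0(\Om)$ and $w=w_\Om$. The set $\Om$ is $q$-stable, and it is a local minimizer of $\la_1T^q$ among the quasi-open subsets of $D$. Proposition \ref{core}, with $p=0$, concludes the proof.
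\end{proof}

\begin{proof}[Proof of statement 2 of Theorem \ref{thmA}]
Write $J=\la_1T^{q_*}$ on $\mathcal K(D)$, and let $J(w_0)<c$. Choose $q\in(0,q_*)$ so close to $q_*$ that the functional $E:=\la_1T^q=J\,T^{q-q_*}$ satisfies
$$
E(w_0)<c':=c\,T(D)^{q-q_*}.
$$
Since $T\le T(D)$ on $\mathcal K(D)$, we have $\{E<c'\}\subset\{J<c\}$.

Let $\mathcal U$ be the connected component of $\{E<c'\}$ containing $w_0$. By (R1) and (R2), $\mathcal K(D)$ is convex and $E$ is continuous. Hence $\mathcal U$ is open in $\mathcal K(D)$ and connected by arcs. Inequality \eqref{KJ} extends to $\mathcal K(D)$ by density, and shows that $E\to\infty$ as $T\to0$. Therefore $\mathcal U\cap\{E\le E(w_0)\}$ is compact, and $E$ attains its minimum on $\mathcal U$. By Proposition \ref{relaxed}, the minimum point is the torsion function of a ball.

We have joined $w_0$ to a ball inside $\{J<c\}$. Any two balls in $D$ can be joined through balls in $D$, on which $J=J_{q_*}(D)<c$. This proves the first assertion. For the second, take $D\supset\Om$ and $c=J_{q_*}(\Om)+\e$, and subdivide finely an arc from $w_\Om$ to a ball. Then approximate the intermediate points by torsion functions of open sets, using (R1) and (R2).
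\end{proof}

\section{Critical shapes}\label{sec-crit}

Here we prove Theorem \ref{thmB}. In the first two subsections $\Om$ is a bounded connected open set of class $C^{2,\tau}$ which solves \eqref{over} with $\alpha>0$. Note that $\alpha>0$ follows from the assumptions of statement 1, and from those of statement 2. We set
$$
\la=\la_1(\Om),\qquad w=w_\Om,\qquad u=\sqrt\alpha\,\varphi_\Om,\qquad v=u-w.
$$
These functions belong to $C^2(\overline\Om)$, and $-\Delta v=\la u-1$. Let $\nu$ be the inner unit normal. By Hopf's lemma $w_\nu>0$, and \eqref{over} becomes
\begin{equation}\label{over2}
v_\nu\,(v_\nu+2w_\nu)=-\beta\qquad\text{on }\partial\Om.
\end{equation}
The second factor equals $u_\nu+w_\nu>0$. When $v_\nu\ge0$, the left-hand side is increasing in $v_\nu$ and nondecreasing in $w_\nu$. This is the monotonicity which \eqref{over} lacks.

\subsection{Moving planes}

\begin{proof}[Proof of statement 2 of Theorem \ref{thmB}]
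By assumption $v\ge0$ in $\Om$, so $v_\nu\ge0$ on $\partial\Om$. We follow the scheme of \cite{Se}. Fix a unit vector $e$ and move the half-space $H=\{x\cdot e>t\}$ from $t=-\infty$ up to its critical position. There the reflected cap $\Sigma=\sigma(\Om\setminus\overline H)$ is contained in $\Om$, and one of the following occurs:
\begin{itemize}
\item[(a)] $\partial\Sigma$ touches $\partial\Om$ at a point $P\notin\partial H$;
\item[(b)] $e$ is tangent to $\partial\Om$ at a point $P\in\partial H$.
\end{itemize}
Since $\Om^H=\Om$, the uniqueness of $w_\Om$ and $\varphi_\Om$ gives $w^H=w$ and $u^H=u$. Thus $w\ge w^\sigma$ and $u\ge u^\sigma$ in $\Sigma$. The function $V=v-v^\sigma$ satisfies
$$
-\Delta V=\la(u-u^\sigma)\ge0\ \text{ in }\Sigma,\qquad V=0\ \text{ on }\partial\Sigma\cap\partial H,\qquad V=v\ge0\ \text{ on }\partial\Sigma\setminus\partial H.
$$
So in the component $\Sigma_0$ of $\Sigma$ adjacent to $P$, either $V>0$ or $V\equiv0$. Assume that $V>0$.

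In case (a), Hopf's lemma gives $v_\nu(P)>v_\nu(\sigma P)\ge0$, while $w_\nu(P)\ge w_\nu(\sigma P)>0$. This contradicts \eqref{over2}.

In case (b) let $s=e+\nu(P)$. We have $\partial_ev(P)=0$, and Taylor's formula gives
$$
\partial_sV(P)=0,\qquad\partial_s^2V(P)=4D^2v(P)[e,\nu].
$$
Serrin's corner lemma \cite[Lemma 1]{Se} states that a positive superharmonic function of class $C^2(\overline\Sigma_0)$ which vanishes at $P$ has a positive first or second derivative at $P$ in the direction $s$. Hence $D^2v(P)[e,\nu]>0$. The same expansion for $w-w^\sigma\ge0$ gives $D^2w(P)[e,\nu]\ge0$. As $\nabla v$ and $\nabla w$ are normal to $\partial\Om$, these two numbers are the tangential derivatives of $v_\nu$ and $w_\nu$ in the direction $e$. So the left-hand side of \eqref{over2} has a positive tangential derivative at $P$, again a contradiction.

Therefore $V\equiv0$, and so $u=u^\sigma$, in $\Sigma_0$. Then $u$ vanishes on $\partial\Sigma_0\setminus\partial H$, which must lie in $\partial\Om$. Since $\Om$ is connected, it is symmetric with respect to $\partial H$. By construction it is also convex in the direction $e$. As $e$ is arbitrary, $\Om$ is a ball.
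\end{proof}

\subsection{Convex shapes}
For convex sets the sign of $v$ is dictated by the boundary condition.

\begin{proof}[Proof of statement 1 of Theorem \ref{thmB}]
Since $\beta\le0$, \eqref{over2} gives $v_\nu\ge0$ on $\partial\Om$. Place the origin at a maximum point of $u$. The first eigenfunction of a convex set is log-concave \cite{BL}, so $x\cdot\nabla u\le0$ in $\Om$. The function $Y:=2v-x\cdot\nabla v$ satisfies
$$
\Delta Y=-x\cdot\nabla(\Delta v)=\la\,x\cdot\nabla u\le0\ \text{ in }\Om,\qquad Y=-(x\cdot\nu)\,v_\nu\ge0\ \text{ on }\partial\Om.
$$
Hence $Y\ge0$. At an interior minimum point of $v$ we then have $2v=Y\ge0$. Thus $v\ge0$ in $\Om$, and statement 2 applies.
\end{proof}

\begin{remark}
Convexity was used only to get $x\cdot\nabla u\le0$ in $\overline\Om$, which also implies $x\cdot\nu\le0$ on $\partial\Om$. So statement 1 holds whenever $\varphi_\Om$ is nonincreasing along the rays issuing from some point.
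\end{remark}

\subsection{Bifurcation from the ball}
Let $\mathcal J_a$ be the Bessel function of order $a$. Put $\kappa=N/2-1$ and let $j$ be the first positive zero of $\mathcal J_\kappa$. We set
\begin{equation}\label{qm}
\rho_m:=\frac{j\,\mathcal J_{\kappa+m+1}(j)}{\mathcal J_{\kappa+m}(j)}\quad(m\ge1),\qquad q_m:=q_*\Big(1+\frac{N-\rho_m}{m-1}\Big)\quad(m\ge2).
\end{equation}

\begin{lemma}\label{mono}
The sequence $q_m$ is strictly decreasing and converges to $q_*$.
\end{lemma}

\begin{proof}
The first zero of $\mathcal J_a$ increases with $a$, so $\rho_m>0$. The power series of $\mathcal J_a$ shows that $\rho_m\to0$. The three-term recurrence gives
$$
\rho_1=N,\qquad\rho_m=\frac{j^2}{c_m},\quad\text{where } c_m:=N+2m-\rho_{m+1}.
$$
For $m\ge2$ let $D_m=\rho_{m-1}-2\rho_m+\rho_{m+1}$. The function $c\mapsto j^2/c$ lies above its tangent at $c_m$, so
\begin{equation}\label{Dm}
D_m\ge-\frac{j^2}{c_m^2}\,(c_{m-1}-2c_m+c_{m+1})=\frac{\rho_m^2}{j^2}\,D_{m+1}.
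\end{equation}
Iterating, and using $\rho_m\to0$, we get $D_m\ge0$. A positive convex sequence which tends to zero is strictly decreasing. Hence $c_m$ is strictly increasing, \eqref{Dm} is strict, and $D_m>0$. It follows that $(\rho_1-\rho_m)/(m-1)$ decreases strictly to zero.
\end{proof}

\begin{remark}
For $N=2$, the slopes $r_m$ in \cite[\S3.2]{LZ} are equal to $8/(j^2q_m)$. Lemma \ref{mono} proves their monotonicity, which was observed there numerically.
\end{remark}

We now use a bifurcation scheme which is customary for overdetermined problems, see for instance \cite{FMW}. Let $X_k$ be the space of functions $h\in C^{k,\tau}(\mathbb S^{N-1})$ which have zero mean and depend only on $|\theta_N|$. The spherical harmonics in $X_k$ are the multiples of one zonal harmonic $Z_m$ for each even $m\ge2$. For small $h\in X_k$, $k\ge2$, let
$$
\Om_h=\{r\theta:\theta\in\mathbb S^{N-1},\ 0\le r<1+h(\theta)\}.
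$$
Define $\Phi(h,q)\in X_{k-1}$ by subtracting the mean value from the function
$$
\theta\mapsto\Big(\frac{|\nabla\varphi_{\Om_h}|^2}{\la_1(\Om_h)}-q\,\frac{|\nabla w_{\Om_h}|^2}{T(\Om_h)}\Big)\big((1+h(\theta))\theta\big).
$$
Then $\Phi(0,q)=0$, and $\Phi(h,q)=0$ if and only if $\Om_h$ is critical for $J_q$. The following result is proved in the Appendix.

\begin{proposition}\label{lin}
The map $\Phi$ is smooth near $h=0$. For $q\ne q_*$ the operator $L_q:=D_h\Phi(0,q):X_k\to X_{k-1}$ is Fredholm of index zero. Moreover
$$
L_qZ_m=\frac{2(N+2)}{|\mathbb S^{N-1}|}\,(m-1)(q-q_m)\,Z_m.
$$
\end{proposition}

\begin{proof}[Proof of statement 3 of Theorem \ref{thmB}]
Let $m\ge2$ be even. By Lemma \ref{mono} and Proposition \ref{lin}, the kernel of $L_{q_m}$ is spanned by $Z_m$, and its range is the $L^2$ orthogonal complement of $Z_m$ in $X_{k-1}$. The function $\partial_qL_qZ_m$ is a nonzero multiple of $Z_m$, so it is not in this range. These are the hypotheses of the Crandall-Rabinowitz theorem \cite[Theorem 1.7]{CR}. It provides a continuous curve $(h(s),q(s))$ of zeros of $\Phi$ with
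$$
q(0)=q_m,\qquad h(s)=sZ_m+o(s)\ \text{ in }X_k.
$$
For small $s\ne0$ the set $\Om_{h(s)}$ is $C^2$ close to the unit ball, hence uniformly convex. It is symmetric about the origin and $h(s)$ is not constant, so it is not a ball.
\end{proof}

\section{Open problems}\label{sec-open}

\subsection{Nonconvex critical shapes}
By Theorem \ref{thmB}, a smooth bounded connected solution of \eqref{over} with $\beta\le0$ which is not a ball must be nonconvex. Its ratio $w_\Om/\varphi_\Om$ must also take, at some interior point, a value larger than all its boundary values. We have not been able to exclude this.
\begin{center}
{\bf Open problem 1:} remove convexity from statement 1 of Theorem \ref{thmB}.
\end{center}

\subsection{Local minimizers under the convexity constraint}
Holes and polarizations destroy convexity, so Theorem \ref{thmA} does not cover minimality among convex competitors only. Theorem \ref{thmB} applies to a constrained minimizer which is smooth and uniformly convex, but \eqref{over} need not hold on flat parts of the boundary.
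\begin{center}
{\bf Open problem 2:} classify the local minimizers of $J_{q_*}$ in the class of convex sets.
\end{center}

\subsection{Exponents above the threshold}
Statement 3 of Theorem \ref{thmB} shows that rigidity holds on no interval $(0,q_*+\e)$. It does not say that rigidity fails for every exponent slightly larger than $q_*$.
\begin{center}
{\bf Open problem 3:} find all $q>q_*$ for which $J_q$ has a smooth convex critical shape other than the ball.
\end{center}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{lin}]
Transport the two boundary value problems to the unit ball $B$ by a diffeomorphism of class $C^{k,\tau}$ which depends affinely on $h$. Schauder theory, the simplicity of $\la_1$ and the implicit function theorem show that the transported solutions depend smoothly on $h$ in $C^{k,\tau}(\overline B)$, see \cite[Chapter 5]{HP}. Hence $\Phi$ is smooth.

Let $w=(1-r^2)/(2N)$ and $\varphi$ be the torsion function and the first eigenfunction of $B$, so that $\la_1(B)=j^2$. Since $h$ has zero mean, the first variations of $\la_1$ and $T$ vanish. The shape derivative of $w$ is the harmonic function with boundary value $-w'(1)h$. The shape derivative of $\varphi$ is the solution of $\Delta z+j^2z=0$, orthogonal to $\varphi$, with boundary value $-\varphi'(1)h$. Let $\Lambda_0$ and $\Lambda_1$ be the Dirichlet-to-Neumann operators of these two problems. At $r=1$ we have $w''=w'$ and $\varphi''=-(N-1)\varphi'$. So the first variations of $\log|\nabla w|$ and $\log|\nabla\varphi|$ on the moving boundary are, respectively,
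$$
h-\Lambda_0h\qquad\text{and}\qquad-(N-1)h-\Lambda_1h.
$$
By \eqref{rellich}, on $\partial B$ we have $|\nabla\varphi|^2/\la_1=2/|\mathbb S^{N-1}|$ and $|\nabla w|^2/T=(N+2)/|\mathbb S^{N-1}|$. Therefore
$$
L_q=\frac{2(N+2)}{|\mathbb S^{N-1}|}\Big[q\,(\Lambda_0-1)-q_*\,(\Lambda_1+N-1)\Big].
$$
The separated solutions $r^mZ_m$ and $r^{-\kappa}\mathcal J_{\kappa+m}(jr)Z_m$ give
$$
\Lambda_0Z_m=mZ_m,\qquad\Lambda_1Z_m=(m-\rho_m)Z_m.
$$
The formula for $L_qZ_m$ now follows from \eqref{qm}.

Finally, $\Lambda_0:X_k\to X_{k-1}$ is an isomorphism, by the Schauder theory of the Neumann problem. Let $\tilde h$ be the harmonic extension of $h$, which is orthogonal to all radial functions. Then $(\Lambda_1-\Lambda_0)h=\partial_rz$, where $z\in H^1_0(B)$ is orthogonal to $\varphi$ and solves $-\Delta z-j^2z=j^2\tilde h$. The map $h\mapsto z$ is bounded from $X_k$ to $C^{k+2,\tau}(\overline B)$, so $\Lambda_1-\Lambda_0$ is compact from $X_k$ to $X_{k-1}$. The inclusion of $X_k$ in $X_{k-1}$ is compact as well. Thus $L_q$ is a compact perturbation of a positive multiple of $(q-q_*)\Lambda_0$, and it is Fredholm of index zero when $q\ne q_*$.
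\end{proof}

\begin{thebibliography}{99}

\bibitem{Quant} V. Amato, L. Barbato, E. Cristoforoni, A. L. Masiello, C. Nitsch, C. Trombetti, F. Villone, \emph{A unified quantitative approach to Chiti and Kohler-Jobin inequalities}, arXiv:2610.31063.

\bibitem{BBP} M. van den Berg, G. Buttazzo, A. Pratelli, \emph{On relations between principal eigenvalue and torsional rigidity}, Commun. Contemp. Math. 23 (2021), 2050093.

\bibitem{BL} H. J. Brascamp, E. H. Lieb, \emph{On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{Bra} L. Brasco, \emph{On torsional rigidity and principal frequencies: an invitation to the Kohler-Jobin rearrangement technique}, ESAIM Control Optim. Calc. Var. 20 (2014), 315--338.

\bibitem{BBG} L. Briani, G. Buttazzo, S. Guarino Lo Bianco, \emph{On a reverse Kohler-Jobin inequality}, arXiv:2212.05375.

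\bibitem{Bro} F. Brock, \emph{Continuous Steiner-symmetrization}, Math. Nachr. 172 (1995), 25--48.

\bibitem{BS} F. Brock, A. Yu. Solynin, \emph{An approach to symmetrization via polarization}, Trans. Amer. Math. Soc. 352 (2000), 1759--1796.

\bibitem{BB} D. Bucur, G. Buttazzo, \emph{Variational Methods in Shape Optimization Problems}, Birkh\"auser, 2005.

\bibitem{BLNP} D. Bucur, J. Lamboley, M. Nahon, R. Prunier, \emph{Sharp quantitative stability of the Dirichlet spectrum near the ball}, arXiv:2304.10916.

\bibitem{CNT} A. Celentano, C. Nitsch, C. Trombetti, \emph{On a Serrin-type overdetermined problem}, arXiv:2402.09817.

\bibitem{CR} M. G. Crandall, P. H. Rabinowitz, \emph{Bifurcation from simple eigenvalues}, J. Funct. Anal. 8 (1971), 321--340.

\bibitem{DG} G. Dal Maso, A. Garroni, \emph{New results on the asymptotic behavior of Dirichlet problems in perforated domains}, Math. Models Methods Appl. Sci. 4 (1994), 373--407.

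\bibitem{DM} G. Dal Maso, U. Mosco, \emph{Wiener's criterion and $\Gamma$-convergence}, Appl. Math. Optim. 15 (1987), 15--63.

\bibitem{De} Z. Deng, \emph{A proof of a conjecture on a P\'olya functional}, arXiv:2609.13221.

\bibitem{FMW} M. M. Fall, I. A. Minlend, T. Weth, \emph{Unbounded periodic solutions to Serrin's overdetermined boundary value problem}, Arch. Ration. Mech. Anal. 223 (2017), 737--759.

\bibitem{HP} A. Henrot, M. Pierre, \emph{Shape Variation and Optimization}, European Mathematical Society, 2018.

\bibitem{KJ} M.-T. Kohler-Jobin, \emph{Une m\'ethode de comparaison isop\'erim\'etrique de fonctionnelles de domaines de la physique math\'ematique, I}, Z. Angew. Math. Phys. 29 (1978), 757--766.

\bibitem{LZ} I. Lucardesi, D. Zucco, \emph{On Blaschke-Santal\'o diagrams for the torsional rigidity and the first Dirichlet eigenvalue}, arXiv:1910.04454.

\bibitem{Se} J. Serrin, \emph{A symmetry problem in potential theory}, Arch. Rational Mech. Anal. 43 (1971), 304--318.

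\bibitem{Ve} B. Velichkov, \emph{Existence and Regularity Results for Some Shape Optimization Problems}, Edizioni della Normale, 2015.

\bibitem{New} \emph{A proof of the Kohler-Jobin inequality via eigenfunction rearrangement}, arXiv:2612.24345.

\bibitem{Po} \emph{Sharp bounds for the P\'olya functional on convex domains}, arXiv:2612.37164.

\end{thebibliography}

\end{document}
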